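# How much does fusion help? Minimax tests of homogeneity in high-dimensional logistic regression

Claude

*Autonomous unpublished manuscript*

**Fusion penalties are used to compare the effect of a covariate across small subpopulations, on the premise that similar nuisance coefficients make the comparison easier. We determine how much easier. The model has $G$ logistic regressions with $m$ observations each, bounded coefficient vectors, and $p$ nuisance covariates of which $s$ are active. The covariate distributions are unknown, may differ between subpopulations, and satisfy sub-Gaussian and sparse eigenvalue conditions. Fusion is measured by a capped $\ell_1$ count $r$ of departures from common values. When $G$ is at most polynomial in $m$, $s\log p\le m^{1-\varepsilon}$ and $p\ge\max(m,s^3)$, we obtain the minimax detection boundary for homogeneity and for significance, up to constants, for every $r$. For exactly tied coefficients we obtain it within a factor $\log p$. Up to logarithms, fusion brings no gain until $r\ll s\sqrt G$. For $m^{2/3}\ll s\ll m^{1/2}G^{1/4}$, it makes the oracle rate attainable precisely when $r\lesssim m\sqrt{G/s}$. The optimal test uses known bounds on $s$ and $r$ and searches over supports. In the same range, we prove that low-degree polynomials need much stronger fusion.**

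Pharmacogenomic screens record drug sensitivity and thousands of expression levels for a few dozen cell lines of each cancer type. One would like to know whether a gene acts in the same way in every type. Kim, Lee and Park [1] posed this question in a logistic model with $G$ subpopulations. With $\theta_g$ denoting the coefficient of the gene in subpopulation $g$, they considered

$$H_0:\theta_1=\cdots=\theta_G\quad\text{(homogeneity)},\qquad H_0:\theta_1=\cdots=\theta_G=0\quad\text{(significance)}.\tag{1}$$

Their tests debias a fused group Lasso, which exploits both a shared support and ties between coefficients. Their simulations suggest that fusion increases power, but their theory does not quantify the gain. It assumes minimum signal strengths and $G^{7/2}=o(m)$, where $m$ is the smallest subpopulation size, and the order of its estimation bound does not depend on the amount of fusion.

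For one population, debiasing [2–4] requires $s\log p\ll\sqrt m$. This cannot be improved in general when the design is unknown [5,6]. Inference under group sparsity has been studied in [7–10]. For example, the chi-based test of Ren et al. [8] for Gaussian graphs is optimal when $s(G+\log p)\ll\sqrt m$. Bellec and Romon [10] allow larger $s$ in linear multi-task regression if the covariance is known or has a sparse inverse. These results do not involve fusion.

The closest work on fusion is that of Li and Li [11]. They found the minimax *estimation* rate in linear regression when $r$ coefficients depart from common values, and showed that fusion helps as soon as $r\ll sG$. Also related are Collier and Dalalyan [12], who estimate the sum of the columns of a sparse Gaussian mean matrix by subset search, and Xie and Huang [13], who study computational barriers for one linear functional in one population. To our knowledge, the effect of fusion on the optimal power for (1) has not been determined.

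Under the conditions in the abstract, we show that the smallest detectable value of $m\sum_g(\theta_g-\bar\theta)^2$ is of order

$$\Psi=\sqrt G+\frac{(s\log p)^2}{m}+\frac{(\log p)^{3/2}}{m}\;r\,\sqrt{s\log\Big(1+\frac{s^2G}{r^2}\Big)}.\tag{2}$$

The last term is zero for $r=0$. The first is the oracle rate, which applies when the nuisance coefficients are known. Ignoring logarithms, there are three consequences.

- Testing needs much stronger fusion than estimation does. The boundary is unchanged throughout $s\sqrt G\le r\le sG$.
- Below $s\sqrt G$, each departure costs $\sqrt s/m$. The oracle rate is attainable up to the sparsity
$$s^*=\min\big\{m^{1/2}G^{1/4},\ \max(m^{2/3},\,m^2G/r^2)\big\}.\tag{3}$$
- For low-degree polynomials, each departure in this range costs at least $s/m$.

The test is based on a structural fact about the bias. A suitably pooled pilot estimate leaves a bias vector that is the sum of a part small in $\ell_2$ and a part small in $\ell_1$. It therefore suffices to correct about $s\log p+r^2/s^2$ subpopulations, and to choose their common support by comparing only these corrections.

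Several tools are borrowed. Removing bias through products of independent estimates is the idea behind higher-order influence functions [14]; see also [15]. Our weights use exponential weighting, as in online unbiased prediction [16]. Our support comparisons resemble the Goldenshluger–Lepski method [17]. The lower bounds use the second moment method [18].

Section "Method and theory" presents the test and its optimality. Section "Implementation" treats computation, and Section "Conclusion" lists open questions. All proofs are in the Supplementary material.

## Method and theory

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{(j)}$ for the Euclidean norm of the $j$ entries of $X$ that are largest in absolute value. The sub-Gaussian norm of a random vector is $\|X\|_{\psi_2}=\sup_{\|a\|=1}\|a^\top X\|_{\psi_2}$. Let $\sigma(t)=1/(1+e^{-t})$, $[t]=\max(-1,\min(t,1))$ and $a\wedge b=\min(a,b)$. Put

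$$\ell=\log p,\quad L=s\ell,\quad \lambda=\sqrt{\ell/m},\quad \kappa=\sqrt{L/m},\quad R=r\sqrt{\ell/s},\quad d=\lceil m/\ell\rceil .$$

Positive constants $c,C$ depend only on the constants $M,\varepsilon$ below and may change between occurrences. All results hold for $m$ larger than a constant depending only on $M$, $\varepsilon$ and the level of the test.

### Setting and problem

The subpopulations are independent. The $g$th consists of $m$ independent copies of $(x,y)$, where $x=(x_0,\dots,x_p)^\top$ and

$$y\mid x\sim\text{Bernoulli}\{\sigma(x^\top\beta^{(g)})\}.$$

The coefficient of interest is $\theta_g=\beta^{(g)}_0$. Let $B=[\beta^{(1)},\dots,\beta^{(G)}]$. The law of $x$ is unknown and may depend on $g$.

**Condition 1.** In each subpopulation, $\|u^\top x\|_{\psi_2}\le M\|u\|$ and $E(u^\top x)^2\ge M^{-2}\|u\|^2$ for every $u$ with at most $d$ nonzero entries.

**Condition 2.** We have $\max_g\|\beta^{(g)}\|\le M$. The set $S^*$ of nonzero rows of $B$ among $1,\dots,p$ has at most $s$ elements, and

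$$\sum_{j=1}^p\min_{a\in\mathbb R}\sum_{g=1}^G\min\big\{1,\ |\beta_j^{(g)}-a|/\lambda\big\}\le r.\tag{4}$$

**Condition 3.** For a fixed $\varepsilon\in(0,1)$, we have $2\le G\le m^{1/\varepsilon}$, $p\ge m$, $s\ge1$ and $s\log p\le m^{1-\varepsilon}$.

No minimum signal strength is assumed. The full information matrix need not be invertible, let alone have a sparse inverse.

The capped $\ell_1$ measure in (4), adapted from [2], covers two familiar models.

- *Exact fusion* means that at most $r$ nuisance coefficients differ from the most frequent value in their row. The number of unequal pairs in these rows, the measure used in [1], is between $G/2$ and $G$ times the number of such departures.
- A bound $\sum_{j\ge1}\sum_{g<g'}|\beta_j^{(g)}-\beta_j^{(g')}|\le V$ on the fused Lasso penalty implies (4) with $r=2V/(G\lambda)$.

Let $P=I-\mathbf 1\mathbf 1^\top/G$ for homogeneity and $P=I$ for significance, and put $\mathcal H=m\|P\theta\|^2$. The *detection boundary* $\mathcal H^*$ is the infimum of all $t>0$ for which some test of $\mathcal H=0$ against $\mathcal H\ge t$ has worst-case type I and type II errors summing to at most $1/4$. Both worst cases are taken under Conditions 1–2. We write (2) as

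$$\Psi=\sqrt G+\Lambda,\qquad \Lambda=\kappa^2\Big\{L+R\sqrt{\log(1+GL/R^2)}\Big\}.$$

### The refitting method

Split each subpopulation into blocks of a common size $\nu\asymp m$. The number of blocks depends only on $\varepsilon$. The symbol $\hat E$ denotes an average over a previously unused block, and independent copies of a statistic use disjoint blocks. Within one copy, the same blocks serve all candidate supports. Tuning constants are sufficiently large functions of $M$ and $\varepsilon$.

Let $\mathcal B=\{b:\|b\|_0\le s+1,\ \|b\|\le M\}$ and $k=\lceil4/\varepsilon^2\rceil$, so that $\kappa^k\le(mG)^{-1}$. Fix a subpopulation and a centre $b\in\mathcal B$. Define $h(x)=\sigma'(x^\top b)$, $\hat\Sigma=\hat E[hxx^\top]$ and

$$\mathrm{res}(D_1,\dots,D_k)=y-\sum_{l=0}^k\frac{\sigma^{(l)}(x^\top b)}{l!}\prod_{i=1}^l[x^\top D_i].$$

For an index set $A\ni0$ with $|A|\le5s$, *refits on $A$* are vectors supported on $A$, defined recursively. The refit of depth zero is $0$. Given $k$ independent refits $D_1,\dots,D_k$ of depth $t$, form

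$$\tilde D=D_1+\hat\Sigma_{AA}^{-1}\,\hat E[x_A\,\mathrm{res}(D_1,\dots,D_k)].\tag{5}$$

The refit of depth $t+1$ is $\tilde D\,1\{\|\tilde D\|\le C_{t+1}\kappa\}$. All refits with the same centre share $\hat\Sigma$, and a pseudo-inverse is used if necessary. From now on, refits have depth $k$.

The pooled pilot estimate takes three steps. Throughout, $S$ and $S'$ are subsets of $\{1,\dots,p\}$.

1. In each subpopulation, let $\check\beta^{(g)}$ minimize $\hat E\{y-\sigma(x^\top b)\}^2$ over a minimal $m^{-1}$-net of $\mathcal B$.
2. For $|S|\le2s$, add to $\check\beta^{(g)}$ a refit on $\{0\}\cup S\cup\mathrm{supp}\,\check\beta^{(g)}$ with centre $\check\beta^{(g)}$. Collect these vectors as the columns of $\tilde B_S$, and set the rows outside $\{0\}\cup S$ to zero.
3. Define the norm $\|X\|_*=\|X\|_{(s)}+G^{-1/2}\|X\mathbf 1\|$. Let $\tilde S$ minimize $\max_{|S'|\le s}\|\tilde B_S-\tilde B_{S\cup S'}\|_*$ over $|S|\le s$. Let $\hat B$ be a matrix satisfying Condition 2 that is closest to $\tilde B_{\tilde S}$ in this norm.

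Write $S_0$ for the set of nonzero nuisance rows of $\hat B$.

### Debiased test

The centre $b$ of subpopulation $g$ is now the $g$th column of $\hat B$. Let $e_0$ be the unit vector of coordinate $0$.

4. *Weights.* Starting from $U_0=0$, pass through the covariates $x^1,\dots,x^\nu$ of a new block and set
$$v_t(x)=C\,\mathrm{sign}\{x^\top\sinh(\lambda U_{t-1})\},\qquad U_t=U_{t-1}+e_0-v_t(x^t)h(x^t)x^t.$$
Here $\sinh$ acts coordinatewise. Put $v=\nu^{-1}\sum_tv_t$.

5. *Debiased estimates.* With independent refits $D_1,\dots,D_k$ on $A$, let
$$Z_{g,A}=\sqrt m\,\big\{b_0+e_0^\top D_1+\hat E[v(x)\,\mathrm{res}(D_1,\dots,D_k)]\big\}.$$
Let $Z_\circ\in\mathbb R^G$ use $A=\{0\}$. For $|S|\le2s$, let $Z_S\in\mathbb R^G$ use $A=\{0\}\cup S\cup S_0$.

6. *Screening.* Put $q=G\wedge\lceil L+r^2/s^2\rceil$. From one copy of step 5, let $J_S$ index the $q$ largest entries of $|Z_\circ-Z_S|$. In later copies, let $W_S$ equal $Z_\circ-Z_S$ on $J_S$ and zero elsewhere.

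7. *Selection.* From two further copies, compute
$$Q(S,S')=\big\langle W^{(1)}_S-W^{(1)}_{S\cup S'},\ W^{(2)}_S-W^{(2)}_{S\cup S'}\big\rangle.$$
Let $\hat S$ minimize $\max_{|S'|\le s}Q(S,S')$ over $|S|\le s$.

Finally, take two new copies $Y^{(1)},Y^{(2)}$ of $Y=Z_\circ-W_{\hat S}$. The test statistic is

$$T=\langle PY^{(1)},PY^{(2)}\rangle.$$

**Theorem 1.** *Assume Conditions 1–3 and fix $\alpha\in(0,1)$. There is a constant $C_\alpha$, depending only on $\alpha,M,\varepsilon$, such that with probability at least $1-\alpha$,*

$$|T-\mathcal H|\le\mathcal H/2+C_\alpha\Psi.$$

*Hence rejecting when $T>C_\alpha\Psi$ gives a test of level $\alpha$, with power at least $1-\alpha$ whenever $\mathcal H>4C_\alpha\Psi$.*

When the oracle term dominates, a standard critical value is available.

**Corollary 1.** *Assume Conditions 1–3, and let $m,G\to\infty$ with $\Lambda=o(\sqrt G)$. Under the null hypothesis,*

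$$T\Big/\Big\{\sum_g(PY^{(1)})_g^2(PY^{(2)})_g^2\Big\}^{1/2}\xrightarrow{d}N(0,1).$$

### Optimality and the benefit of fusion

No test improves on the order in Theorem 1, whatever the amount of fusion.

**Theorem 2.** *Assume Condition 3, $p\ge s^3$ and $M\ge M_0$, where $M_0$ is an absolute constant. For both hypotheses in (1) and every $r\ge0$,*

$$c\Psi\le\mathcal H^*\le C\Psi.$$

*The same holds, with $r=2V/(G\lambda)$, if (4) is replaced by the bound $V$ on the fused Lasso penalty.*

To read off the regimes, put $\varrho=\sqrt s\,(r\wedge s\sqrt G)/(m\sqrt G)$. Section S4 shows that

$$c\,(s^2/m+\varrho\sqrt G)\le\Lambda\le C\ell^2\,(s^2/m+\varrho\sqrt G).\tag{6}$$

Comparing both terms with $\sqrt G$ gives the threshold (3).

**Corollary 2.** *Under the assumptions of Theorem 2, let $m\to\infty$ with $\log p=m^{o(1)}$, and fix $\delta>0$. If $s\le m^{-\delta}s^*$, then $\Lambda=o(\sqrt G)$ and $\mathcal H^*\asymp\sqrt G$. If $s\ge m^\delta s^*$, then $\mathcal H^*/\sqrt G\to\infty$.*

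The next theorem shows that this threshold is not an artefact of approximate ties or of the weak eigenvalue condition.

**Theorem 3.** *Under the assumptions of Theorem 2, replace (4) by exact fusion.*

*(a) We have $\mathcal H^*\ge c(\sqrt G+L^2/m+\ell\varrho\sqrt G)$. Hence $c\Psi/\log p\le\mathcal H^*\le C\Psi$.*

*(b) Suppose in addition that $r\ge s$ and that Condition 1 is imposed for all $u\in\mathbb R^{p+1}$. Then $\mathcal H^*\ge c(\sqrt G+L^2/m+\sqrt{\varrho G})$.*

*Corollary 2 therefore holds in both smaller models.*

In [1], the number of unequal pairs is assumed to be $o(sG^2)$. By Theorem 3(a), that assumption alone yields no polynomial gain. Already with about $sG^{3/2}$ unequal pairs, testing is as hard as without fusion, up to a logarithm.

For example, take $G=m$ and $s=m^{0.7}$. In the linear model of [11], fusion improves estimation once $r\ll m^{1.7}$. Our detection boundary improves only for $r\ll m^{1.2}$, and reaches the oracle rate at $r\approx m^{1.15}$.

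## Implementation

Steps 1, 3 and 7 search over supports, so the test does not run in polynomial time. The following result gives evidence, in the low-degree framework [19], that this cost is intrinsic.

**Theorem 4.** *Under the assumptions of Theorem 2, let $r\ge s$ and let $\mathcal D\ge1$ be an integer. There are a null law $P_0$ and a mixture $P_1$ of alternatives, all satisfying Conditions 1–2 with exact fusion, with the following properties. Every alternative has*

$$\mathcal H\ge\frac{c\,s\,(r\wedge s\sqrt G)\log p}{m\,\mathcal D},$$

*and every polynomial $F$ of degree at most $\mathcal D$ in the data satisfies*

$$(E_1F-E_0F)^2\le Cp^{-1/3}\,\mathrm{Var}_0F.$$

Thus, for $s\gg\sqrt m$ and up to logarithms, polynomials of polylogarithmic degree can separate the hypotheses at the oracle rate only if $r\lesssim m\sqrt G/s$. In the example above, this means $r\lesssim m^{0.8}$ instead of $m^{1.15}$. Theorem 4 concerns polynomials and does not prove hardness for all efficient algorithms.

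## Conclusion

Formula (2) gives the value of fusion for testing (1), from complete pooling to unrelated coefficients on a shared support. The gain can be polynomial, but it requires far fewer departures from common values than estimation theory suggests.

Our test establishes what is attainable and is not intended for practical use. It needs known bounds on $s$, $r$ and $M$, and it splits the sample many times. Three questions remain open: the regime $s\gtrsim m$, the exact logarithmic factor under exact fusion, and the full boundary when the whole covariance spectrum is bounded. For the last of these, Theorem 3(b) settles only the oracle threshold, and only for $r\ge s$.

## Supplementary material

### S1. Preliminaries

"With high probability" means with probability at least $1-C/m$. Each step is analysed conditionally on the earlier steps and on the events established for them.

We use the standard Hoeffding and Bernstein inequalities [20, Chapter 2]. In particular, stacking independent centred vectors of $\psi_2$ norm at most $\tau$ gives a vector of $\psi_2$ norm at most $C\tau$. If $X\in\mathbb R^N$, $\|X\|_{\psi_2}\le\tau$ and $j\le N$, a union bound over a net of the $j$-sparse unit vectors gives

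$$\Pr\Big(\|X\|_{(j)}>C\tau\sqrt{j\log(eN/j)+t}\Big)\le e^{-t}.\tag{S1}$$

We have $mG\le e^{C\ell}$, and there are at most $e^{CL}$ index sets of size $O(s)$. Taking $t=CL$ therefore makes such bounds hold, with high probability, for all subpopulations and candidate sets at once. Also $9s\le d$, so Condition 1 applies to all coefficient differences and refits below.

**Curvature.** For $u$ with at most $d$ nonzero entries, Hölder's inequality gives

$$E|u^\top x|\ge\{E(u^\top x)^2\}^{3/2}\{E(u^\top x)^4\}^{-1/2}\ge c\|u\|.$$

By Cauchy–Schwarz, removing an event of small constant probability preserves this bound. Hence, for $b,b'\in\mathcal B$,

$$E\big[|u^\top x|\,1\{|b^\top x|\le C,\ |b'^\top x|\le C\}\big]\ge c\|u\|.\tag{S2}$$

**The initial estimate.** The net in step 1 has at most $e^{CL}$ points. The excess squared loss of $b$ is bounded, has mean $\delta_b^2=E\{\sigma(x^\top b)-\sigma(x^\top\beta)\}^2$, and has variance at most $4\delta_b^2$. By Bernstein's inequality, its average is within $\delta_b^2/2+C\kappa^2$ of $\delta_b^2$ throughout the net. Moreover $\delta_b\asymp\|b-\beta\|$ by (S2). Thus, with high probability,

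$$\max_g\|\check\beta^{(g)}-\beta^{(g)}\|\le C\kappa.$$

**The information matrix.** For a given centre, let $\Sigma=E[hxx^\top]$. By (S2) and Jensen's inequality, $\Sigma_{AA}\succeq cI$. Bernstein's inequality on a net gives $\|\hat\Sigma_{AA}-\Sigma_{AA}\|_{\rm op}\le C\kappa$ for all $|A|\le5s$, with high probability. Consequently,

$$\|\hat\Sigma_{AA}^{-1}\|_{\rm op}\le C,\qquad\|I-\hat\Sigma_{AA}^{-1}\Sigma_{AA}\|_{\rm op}\le C\kappa.\tag{S3}$$

### S2. Refits and weights

Fix a subpopulation and a centre $b\in\mathcal B$ such that $\Delta=\beta-b$ satisfies $\|\Delta\|\le C\kappa$.

**Lemma 1.** *Let $D_1,\dots,D_k$ be independent and identically distributed vectors supported on $A$, with mean $\bar D$. Suppose that $\|D_1\|\le C\kappa$ and $\|D_1-\bar D\|_{\psi_2}\le C/\sqrt m$. For a unit vector $a$ and a function $\varphi$ with $\|\varphi(x)\|_{\psi_2}\le C$, put*

$$X=a^\top D_1+\hat E[\varphi\,\mathrm{res}(D_1,\dots,D_k)],\qquad\omega=a-E[\varphi hx].$$

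*Then*

$$|EX-a^\top\Delta-\omega^\top(\bar D-\Delta)|\le C\big\{(\|\bar D\|+\|\Delta\|)\|\bar D-\Delta\|+\kappa^{k+1}\big\},\tag{S4}$$

$$\|E(X\mid D_1,\dots,D_k)-EX\|_{\psi_2}\le C(\|\omega_A\|+\kappa)/\sqrt m.\tag{S5}$$

*Proof.* Define

$$\mathcal N(u_1,\dots,u_k)=\sum_{l=2}^k\frac1{l!}E\Big[\varphi\,\sigma^{(l)}(x^\top b)\prod_{i=1}^lx^\top u_i\Big].$$

All derivatives of $\sigma$ are bounded. For sparse arguments, the $l$th term is therefore a multilinear form bounded by $C\prod_{i\le l}\|u_i\|$.

Expanding $\sigma(x^\top\beta)$ to order $k$ around $x^\top b$ costs $O(\kappa^{k+1})$ in expectation. Removing the clipping costs no more, because $\Pr(|x^\top D_i|>1\mid D_i)\le2e^{-c/\kappa^2}$. Thus, with a uniformly bounded remainder,

$$E(X\mid D_1,\dots,D_k)=a^\top\Delta+\omega^\top(D_1-\Delta)+\mathcal N(\Delta,\dots,\Delta)-\mathcal N(D_1,\dots,D_k)+O(\kappa^{k+1}).$$

By independence, $E\mathcal N(D_1,\dots,D_k)=\mathcal N(\bar D,\dots,\bar D)$. Replacing $\bar D$ by $\Delta$ one argument at a time proves (S4).

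Similarly,

$$\mathcal N(D_1,\dots,D_k)-\mathcal N(\bar D,\dots,\bar D)=\sum_i f_i^\top(D_i-\bar D),$$

where $f_i$ depends only on $D_{i+1},\dots,D_k$ and $\|f_i\|\le C\kappa$. Each summand has $\psi_2$ norm at most $C\kappa/\sqrt m$. Since $\kappa^{k+1}\le\kappa/\sqrt m$, this proves (S5). ∎

**Lemma 2.** *On the event (S3), a refit $D$ on $A$ satisfies*

$$\|D\|\le C\kappa,\qquad\|D-ED\|_{\psi_2}\le C/\sqrt m,\qquad\|ED-\Delta\|\le C(\|\Delta_{A^c}\|+\kappa^{k+1}).$$

*Proof.* We show by induction that these bounds hold at depth $t\le k$, with $\kappa^{t+1}$ in the last one. The case $t=0$ is immediate.

For a unit vector $a$ supported on $A$, the variable $a^\top\tilde D$ has the form in Lemma 1 with $\varphi=a_A^\top\hat\Sigma_{AA}^{-1}x_A$. By (S3), $\|\omega_A\|\le C\kappa$. By Cauchy–Schwarz, $|\omega^\top\Delta_{A^c}|\le C\|\Delta_{A^c}\|$. So (S4) gives

$$\|E\tilde D-\Delta\|\le C(\kappa\|\bar D-\Delta\|+\|\Delta_{A^c}\|+\kappa^{k+1}).$$

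In particular, $\|E\tilde D\|\le C\kappa$. The residual is bounded, so Hoeffding's inequality and (S5) give $\|\tilde D-E\tilde D\|_{\psi_2}\le C/\sqrt m$.

It remains to account for the truncation. By (S1), we can choose $C_{t+1}$ so that $\mathcal E=\{\|\tilde D\|>C_{t+1}\kappa\}$ has probability at most $e^{-(k+1)L}\le\kappa^{2k+2}$. Then $\|E\tilde D1_{\mathcal E}\|\le C\kappa^{k+1}$, and

$$\|\tilde D1_{\mathcal E}\|_{\psi_2}\le\|\tilde D-E\tilde D\|_{\psi_2}+C\kappa\|1_{\mathcal E}\|_{\psi_2}\le C/\sqrt m+C\kappa/\sqrt L\le C/\sqrt m.$$

This completes the induction. ∎

**Lemma 3.** *With high probability, in every subpopulation, $|v|\le C$ and $\|e_0-E[vhx]\|_\infty\le C\lambda$.*

*Proof.* Sort the entries of any $u\in\mathbb R^{p+1}$ by decreasing absolute value, and cut $u$ into consecutive pieces $u^0,u^1,\dots$ of $d$ entries. Then $|u_0|\le\|u^0\|$ and $\sum_{i\ge1}\|u^i\|\le\|u\|_1/\sqrt d\le\lambda\|u\|_1$. Applying (S2) to $u^0$ and Condition 1 to the other pieces gives

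$$|u_0|\le C'E[h|u^\top x|]+C\lambda\|u\|_1.\tag{S6}$$

Take $C'$ as the constant in step 4. Let $\zeta_t=U_t-U_{t-1}$, $u=\sinh(\lambda U_{t-1})$ and $\Phi_t=\sum_j\cosh(\lambda U_{t,j})$. Write $E_{t-1}$ for expectation given the past. By (S6),

$$u^\top E_{t-1}\zeta_t=u_0-C'E[h|u^\top x|]\le C\lambda\Phi_{t-1}.$$

The coordinates of $\zeta_t$ are conditionally sub-Gaussian with bounded norm. Also,

$$\cosh(a+z)\le\cosh a+z\sinh a+z^2e^{|z|}\cosh a.$$

Hence $E_{t-1}\Phi_t\le(1+C\lambda^2)\Phi_{t-1}$, and $E\Phi_\nu\le e^{C\ell}$. Markov's inequality gives $\|U_\nu\|_\infty\le C\ell/\lambda=Cm\lambda$, except with probability $(mG)^{-1}$.

The sub-Gaussian Azuma inequality gives the same bound for $\|U_\nu-\sum_tE_{t-1}\zeta_t\|_\infty$. Finally, $\sum_tE_{t-1}\zeta_t=\nu(e_0-E[vhx])$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

**The pooled estimate.** Let $S\supset S^*$. By Lemma 2, the columns of $\tilde B_S-B$ are independent, have means of norm at most $C\kappa^{k+1}$, and have centred $\psi_2$ norms at most $C/\sqrt m$. Apply (S1) to the at most $(2s+1)G$ entries, and to the at most $2s+1$ normalized row sums. With high probability,

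$$\|\tilde B_S-B\|_*\le C\kappa\quad\text{for all }S\supset S^*,\ |S|\le2s.$$

The criterion in step 3 is thus at most $2C\kappa$ at $S^*$, and hence at $\tilde S$. Taking $S'=S^*$ gives $\|\tilde B_{\tilde S}-B\|_*\le3C\kappa$. Since $B$ satisfies Condition 2, the error $\boldsymbol\Delta=B-\hat B$ obeys

$$\|\boldsymbol\Delta\|_{(s)}\le C\kappa,\qquad\|\boldsymbol\Delta\mathbf 1\|\le C\kappa\sqrt G.\tag{S7}$$

Each column of $\boldsymbol\Delta$ has at most $3s$ nonzero entries, so its norm is at most $C\kappa$. Section S2 therefore applies to the new centres.

**The shape of its error.** Let $\boldsymbol\Delta^\sharp$ retain the $s$ largest entries of $\boldsymbol\Delta$, and denote its columns by $\Delta^\sharp_g$. By (S7), these entries have absolute sum at most $Cs\lambda$, and every other entry is at most $C\lambda$ in absolute value. Let $\delta_g$ be the nuisance part of the $g$th column of $\boldsymbol\Delta$, and put

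$$t_g=\|\delta_g\|_1/\lambda+\|\Delta_g^\sharp\|^2/\lambda^2.$$

We claim that there are nonnegative vectors $t',t''$ with

$$t\le t'+t'',\qquad\|t'\|\le Cs,\qquad\|t''\|_1\le Cr.\tag{S8}$$

Both $B$ and $\hat B$ satisfy (4). On the at most $2s$ rows in $S^*\cup S_0$, we can therefore write

$$\boldsymbol\Delta_{jg}=u_j+n_{jg},\qquad\sum_{j,g}\min(|n_{jg}|,\lambda)\le2r\lambda.$$

Let $\mathcal I=\{(j,g):|n_{jg}|>\lambda\}$. Whenever more than half of a row lies in $\mathcal I$, add the whole row to $\mathcal I$ and reset $u_j=0$. Then $|\mathcal I|\le4r$. Define $a_{jg}=|\boldsymbol\Delta_{jg}|$ on $\mathcal I$ and $a_{jg}=|n_{jg}|$ off $\mathcal I$. We have

$$\sum_{j,g}a_{jg}\le C\lambda(r+s),\qquad\|\delta_g\|_1\le\|u\|_1+\sum_ja_{jg},\qquad\frac G2|u_j|\le\Big|\sum_g\boldsymbol\Delta_{jg}\Big|+\sum_ga_{jg}.$$

Summing the last inequality over $j$ and using (S7) gives

$$\|u\|_1\le C\lambda\{s/\sqrt G+(r+s)/G\}.$$

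Hence $t_g\le Cs/\sqrt G+\tilde t_g$, where $\tilde t\ge0$ and $\|\tilde t\|_1\le C(r+s)$. Splitting $\tilde t$ in the proportions $s:r$ proves (S8).

**Noise and bias of the debiased estimates.** Apply Lemma 1 with $a=e_0$ and $\varphi=v$. Lemma 3 gives $\|\omega\|_\infty\le C\lambda$, so $\|\omega_A\|\le C\kappa$.

The statistic $Z_{g,A}$ contains the term $Z_g^0=\sqrt m\,\hat E[v\{y-\sigma(x^\top b)\}]$. This term does not depend on $A$ and has centred $\psi_2$ norm at most $C$. The rest of $v\cdot\mathrm{res}$ is bounded by $C|x^\top D_1|$. By Hoeffding's inequality and (S5), $Z_{g,A}-Z_g^0$ has centred $\psi_2$ norm at most $C\kappa$. Thus, *for every $S$, whether or not it contains $S^*$*,

$$Z_\circ-Z_S\ \text{ has independent entries with centred }\psi_2\text{ norm at most }C\kappa.\tag{S9}$$

If $S\supset S^*$, then $\Delta_{A^c}=0$. Lemma 2 and (S4) then give

$$\|EZ_S-\sqrt m\,\theta\|\le C\sqrt{mG}\,\kappa^{k+1}\le C\kappa.\tag{S10}$$

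Let $\eta=EZ_\circ-\sqrt m\,\theta$. For $A=\{0\}$ we have $\Delta_{A^c}=\delta_g$, and the same two results give

$$|\eta_g|\le C\sqrt m\,\big\{\lambda\|\delta_g\|_1+\|\delta_g\|^2+|\boldsymbol\Delta_{0g}|\,\|\delta_g\|+\kappa^{k+1}\big\}\le C\sqrt m\,(\lambda^2t_g+\kappa^{k+1}).$$

The second inequality uses $\|\delta_g\|^2\le C\lambda\|\delta_g\|_1+\|\Delta_g^\sharp\|^2$ and $|\boldsymbol\Delta_{0g}|\le C\lambda+\|\Delta_g^\sharp\|$.

Fix $S\supset S^*$ and put $\mu=E(Z_\circ-Z_S)/\kappa$. Note that $\sqrt m\lambda^2=\kappa\sqrt{\ell/s}$. By (S8) and (S10), $|\mu|$ is bounded by the sum of a vector with squared norm at most $CL$ and a vector with $\ell_1$ norm at most $CR$. Therefore

$$\sum_g\min(\mu_g^2,\tau^2)\le C(L+\tau R)\quad\text{for all }\tau>0.\tag{S11}$$

**Screening.** Note that $r^2/s^2=R^2/L$. We first record that

$$\kappa^2\Big\{L+\sqrt{qL}+1\{q<G\}\,R\sqrt{\log(eG/q)}\Big\}\le C\Lambda.\tag{S12}$$

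If $R^2\le GL$, this follows from $\sqrt{qL}\le C(L+R)$ and $q\ge R^2/L$. Otherwise $q=G$, and $\sqrt{GL}\le CR\sqrt{\log(1+GL/R^2)}$.

Suppose that $q<G$, so that $q\ge\max(L,2R)$. Write the screening copy of $(Z_\circ-Z_S)/\kappa$ as $\mu+\xi$. Let $\tau=C''\sqrt{\log(eG/q)}$ with $C''$ large.

By (S11), at most $q/2$ entries of $|\mu|$ exceed $\tau$. By (S1) with $j=q$, with high probability fewer than $q/2$ entries of $|\xi|$ exceed $\tau$. Hence $|\mu_g+\xi_g|\le2\tau$ for every $g\notin J_S$. For such $g$, either $|\mu_g|\le4\tau$ or $|\mu_g|\le2|\xi_g|$. So

$$\sum_{g\notin J_S}\mu_g^2\le\sum_g\min(\mu_g^2,16\tau^2)+4\sum_{g:|\mu_g|>4\tau}\xi_g^2\le C(L+\tau R).$$

For the last sum we used (S1): its index set does not depend on $\xi$, and has at most $C(L+R)$ elements by (S11).

If $q=G$, no entry is discarded. Let $\bar W_S$ be the mean of $W_S$ given the screening step. In both cases, (S10) and (S12) show that, with high probability,

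$$\|\bar W_S-\eta\|^2\le C\Lambda\quad\text{for all }S\supset S^*,\ |S|\le2s.\tag{S13}$$

**Selection.** Put $w=\bar W_S-\bar W_{S\cup S'}$. The difference $W_S-W_{S\cup S'}$ is supported on at most $2q$ fixed coordinates. By (S9) and the Hoeffding and Bernstein inequalities, with high probability and for all pairs $(S,S')$,

$$\big|Q(S,S')-\|w\|^2\big|\le C\kappa\sqrt L\,\|w\|+C\kappa^2(\sqrt{qL}+L)\le\|w\|^2/2+C\Lambda.$$

By (S13), $\max_{S'}Q(S^*,S')\le C\Lambda$. Hence $Q(\hat S,S^*)\le C\Lambda$, which implies $\|\bar W_{\hat S}-\bar W_{\hat S\cup S^*}\|^2\le C\Lambda$. Using (S13) once more,

$$\|EY-\sqrt m\,\theta\|^2=\|\eta-\bar W_{\hat S}\|^2\le C\Lambda.\tag{S14}$$

**The test.** The entries of $Y$ are independent and have bounded centred $\psi_2$ norms. So $ET=\|P\,EY\|^2$ and $\mathrm{Var}\,T\le C(G+ET)$. By (S14), $|ET-\mathcal H|\le\mathcal H/8+C\Lambda$. By Chebyshev's inequality, $|T-ET|\le ET/8+C_\alpha\sqrt G$ with probability at least $1-\alpha/2$. The earlier events fail with total probability at most $C/m\le\alpha/2$. This proves Theorem 1. ∎

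**Proof of Corollary 1.** Lemma 3 gives $E[vhx_0]\ge1/2$, so $Ev^2\ge c$. Since $v$ is bounded and $x^\top\beta$ is sub-Gaussian,

$$\mathrm{Var}\,Z^0_g\ge E[v^2\sigma'(x^\top\beta)]\ge c.$$

As $\kappa\to0$, it follows that $\mathrm{Var}\,Y_g\ge c$.

Let $\xi^{(i)}=Y^{(i)}-EY$. Under the null, (S14) and $\mathrm{rank}(I-P)\le1$ give

$$T=\langle\xi^{(1)},\xi^{(2)}\rangle+O_p(\Lambda+1),\qquad\|PY^{(i)}-\xi^{(i)}\|=o_p(G^{1/4}).$$

Also $\|\xi^{(i)}\|_4=O_p(G^{1/4})$. By Hölder's inequality, the denominator in Corollary 1 differs from $\{\sum_g(\xi_g^{(1)}\xi_g^{(2)})^2\}^{1/2}$ by $o_p(\sqrt G)$. The products $\xi_g^{(1)}\xi_g^{(2)}$ are independent and centred, with variances bounded below and fourth moments bounded above. Lyapunov's theorem and the law of large numbers finish the proof. ∎

### S4. Proofs of Theorems 2–4

The upper bounds follow from Theorem 1 with $\alpha=1/8$.

**Proof of (6).** For $r>0$, let $a=\log(1+GL/R^2)$. Then

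$$c\,(R\wedge\sqrt{GL})\le R\sqrt a\le\sqrt{GL}.$$

If $R\sqrt a\ge L$, then $e^a\le1+Ga\le(1+G)e^{a/2}$, and so $a\le C\ell$. These facts give (6). The case $r=0$ is immediate.

**The method.** Take two priors. Suppose they give probability at least $7/8$ to the admissible null laws and to the admissible laws with $\mathcal H\ge t$, respectively. If the resulting mixtures have $\chi^2$ divergence at most $1/4$, their total variation distance is at most $1/4$. The worst-case errors of every test then sum to at least $1/2$, so $\mathcal H^*\ge t$.

All null priors below have $B=0$. All alternatives have $\theta_g=0$ for $g>G'=\lfloor G/2\rfloor$, which implies $\mathcal H\ge m\|\theta\|^2/2$ for both hypotheses.

If $N$ is the overlap of two independent uniform $j$-subsets of a $K$-set, Hoeffding's comparison with the binomial law [21] gives

$$Ee^{tN}\le\exp\{j^2(e^t-1)/K\},\qquad t\ge0.\tag{S15}$$

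Unless stated otherwise, $S$ is a uniform $s$-subset of $\{1,\dots,p\}$, and $N=|S\cap S'|$ for an independent copy $S'$. Since $p\ge s^3$,

$$Ee^{\ell N/6}\le\exp(p^{-1/6})\le5/4.\tag{S16}$$

**A family of logistic models.** Let $x_0$ and $y'=2y-1$ be independent uniform signs. Given them, let

$$w=(x_1,\dots,x_p)^\top\sim N(x_0\pi+y'\gamma,\ I_p).\tag{S17}$$

Bayes' rule shows that the logistic model holds, with nuisance coefficient $2\gamma$ and

$$\theta=-2\pi^\top\gamma.$$

Suppose that $\gamma$ is $s$-sparse with $\|\gamma\|\le1$, and that $|u^\top\pi|\le2\|u\|$ for all $d$-sparse $u$. For such $u$ and any $u_0$,

$$E(u_0x_0+u^\top w)^2\ge(u_0+u^\top\pi)^2+\|u\|^2\ge(u_0^2+\|u\|^2)/9.$$

The $\psi_2$ norm is at most an absolute constant times $|u_0|+\|u\|$, and $\|\beta\|\le6$. So Condition 1 and the norm bound hold for $M\ge M_0$. This covers $\pi=\lambda\mathbf 1$. If $\|\pi\|\le2$, Condition 1 holds for all vectors.

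Unless stated otherwise, take $\pi_g=\lambda\mathbf 1$ for $g\le G'$ and $\pi_g=0$ for $g>G'$, under both hypotheses. The variables $y'(w-x_0\pi_g)$ are $N(\gamma_g,I_p)$ and independent of $(x_0,y')$. For a prior on $\Gamma=[\gamma_1,\dots,\gamma_G]$ tested against $\Gamma=0$, we thus have

$$1+\chi^2=E\exp(m\langle\Gamma,\Gamma'\rangle),\tag{S18}$$

where $\Gamma'$ is an independent copy of $\Gamma$.

**Proof of Theorem 2.** We treat the three terms of (2) separately.

*First term.* Let $x_0$ be a uniform sign and let $w$ be an independent standard normal vector. For $g\le G'$, take $\beta^{(g)}=\pm\vartheta e_0$ with independent uniform signs and $m\vartheta^2=G^{-1/2}$. Take $\beta^{(g)}=0$ otherwise. Then

$$1+\chi^2\le\cosh(m\vartheta^2/4)^{G'}\le e^{1/64},\qquad\mathcal H\ge\sqrt G/6.$$

*Second term.* In (S17), take $\gamma_g=\sqrt{\ell/(6mG)}\,\mathbf 1_S$ for every $g$. The nuisance coefficients are then completely fused. By (S16) and (S18), $\chi^2\le1/4$. Moreover,

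$$m\|\theta\|^2=4G'\lambda^2s^2\ell/(6G)\ge cL^2/m.$$

*Third term.* The model grows with $r$, and beyond $r=s\sqrt G$ this term changes only by a constant factor. So assume $0<r\le s\sqrt G$, which gives $a\ge\log2$. Fix a small absolute constant $c_0$, and then a large constant $C_0$. In view of the second term, we may assume that $R\sqrt a\ge C_0L$. Then $a\le C\ell$, $L\le G$ and $R\sqrt a\le G$. Hence

$$g_0=\lfloor c_0R/\sqrt a\rfloor\quad\text{satisfies}\quad1\le g_0\le G'.$$

Choose a uniform $g_0$-subset of $\{1,\dots,G'\}$. Put $\gamma_g=\sqrt{a/(ms)}\,\mathbf 1_S$ on this subset and $\gamma_g=0$ elsewhere. The nuisance coefficients have absolute sum

$$2g_0\sqrt{as/m}\le2c_0r\lambda.$$

So (4) holds, and the fused Lasso penalty is at most $Gr\lambda/2=V$.

Let $N'$ be the overlap of two independent subsets of subpopulations. Then $m\langle\Gamma,\Gamma'\rangle=aNN'/s$. By (S15) and convexity,

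$$E(e^{aNN'/s}\mid N)\le\exp\Big\{\frac{g_0^2(e^a-1)}{G's}N\Big\}\le\exp\Big(\frac{3c_0^2\,\ell}{\log2}N\Big)\le e^{\ell N/6}.$$

Thus $\chi^2\le1/4$ by (S16). Finally, $m\|\theta\|^2=4\kappa^2g_0a\ge2c_0\kappa^2R\sqrt a$. ∎

**Proof of Theorem 3.** The construction for $\sqrt G$ above is admissible in both parts. The construction for $L^2/m$ is admissible in (a).

To obtain $L^2/m$ in (b), compare $\pi_1=\gamma_1=\sqrt{\ell/(24m)}\,\mathbf 1_S$ with $\pi_1=\gamma_1=0$. All other $\pi_g$ and $\gamma_g$ are zero. There are $s\le r$ departures, and $\theta_1=-L/(12m)$. Since $(x_0+y')^2\le4$,

$$1+\chi^2\le E\exp(4m\gamma_1^\top\gamma_1')=Ee^{\ell N/6}\le5/4.$$

We treat the remaining terms together. In (a), let $K=s^2$. In (b), we may assume $\varrho>1$, so that $s^{3/2}>m$, and we let $K=\lceil m\sqrt s\rceil\le s^2$. Put $r'=r\wedge\sqrt{GK}$. We prove that

$$\mathcal H^*\ge c\,\ell\sqrt s\,r'/m\ \text{ in (a)},\qquad\mathcal H^*\ge c\sqrt s\,r'/m\ \text{ in (b)}.$$

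The first is the required bound. The second suffices because

$$\frac{\sqrt s\,r'}{m\sqrt G}\ge\min\big\{\varrho,\ (s^{3/2}/m)^{1/2}\big\}\ge\sqrt\varrho.$$

In view of the term $L^2/m$, we may assume $r'\ge s^{3/2}\ell$, which implies $G\ge s$.

*The priors.* Let $f=c_0r'/(G'\sqrt s)\le3c_0$, with $c_0$ small. Independently draw a uniform $s$-subset $S$ of $\{1,\dots,K\}$, variables $\xi_g\sim\text{Bernoulli}(f)$, and variables $I_{jg}\sim\text{Bernoulli}(s^{-1/2})$, for $j\le K$ and $g\le G'$. All other $\xi_g$ and $I_{jg}$ are zero. Under the alternative, put

$$\gamma_{jg}=(2m)^{-1/2}\,\xi_gI_{jg}1\{j\in S\}.$$

Under the null, $\Gamma=0$. In (a), keep the fixed vectors $\pi_g$. In (b), take $\pi_{jg}=(2m)^{-1/2}I_{jg}$ under both hypotheses. A Chernoff bound then gives $\max_g\|\pi_g\|\le2$ with probability $1-o(1)$.

*Admissibility and separation.* The expected number of nonzero entries of $\Gamma$ is $c_0r'$. So exact fusion fails with probability at most $c_0$.

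Let $n_g=\sum_{j\in S}I_{jg}$. The Paley–Zygmund inequality gives $\Pr(n_g\ge\sqrt s/2)\ge1/8$ for $g\le G'$. Since $G'f\ge c_0L\to\infty$, with probability $1-o(1)$,

$$\sum_g\xi_gn_g^2\ge\frac s4\cdot\frac{G'f}{16}=\frac{c_0\sqrt s\,r'}{64}.$$

In (a), $m\theta_g^2=2\lambda^2\xi_gn_g^2$. In (b), $m\theta_g^2=\xi_gn_g^2/m$. This gives the stated separations.

*Indistinguishability.* It suffices to consider independent observations

$$\hat\pi_g\sim N\big(\pi_g,\ I_p/(2m)\big),\qquad\hat\gamma_g\sim N\big(\gamma_g,\ I_p/(2m)\big).$$

Indeed, by sufficiency they can generate $m$ independent draws from each of $N(\pi_g,I_p/2)$ and $N(\gamma_g,I_p/2)$. Multiplying these draws by independent signs $x_0,y'$ and adding them gives (S17).

In this experiment, $1+\chi^2=E\exp(2m\langle\Gamma,\Gamma'\rangle)$, where $\Gamma$ and $\Gamma'$ are conditionally independent draws given the $\hat\pi_g$. The pairs $(I_{jg},I'_{jg})$ are independent over $(j,g)$, and independent of $S,S',\xi,\xi'$. In (a), $EI_{jg}I'_{jg}=1/s$. In (b), with $\phi$ the standard normal density,

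$$EI_{jg}I'_{jg}=\int\frac{s^{-1}\phi(z-1)^2}{(1-s^{-1/2})\phi(z)+s^{-1/2}\phi(z-1)}\,dz\le\frac{2e}s.$$

Since $N\le s$, in both cases

$$1+\chi^2\le E\big\{1+f^2(e^{2e(e-1)N/s}-1)\big\}^{G'}\le E\exp(CG'f^2N/s).$$

Here $G'f^2/s\le3c_0^2K/s^2\le3c_0^2$. For small $c_0$, (S15) gives $1+\chi^2\le\exp(Cc_0^2)\le5/4$. ∎

**Proof of Theorem 4.** We use the following identity for Gaussian means [19]. Let $P_0=N(0,I)$, and let $P_1$ be a mixture of $N(\mu,I)$ over a bounded random vector $\mu$. The supremum of $(E_1F-E_0F)^2/\mathrm{Var}_0F$ over nonconstant polynomials of degree at most $\mathcal D$ equals

$$\sum_{i=1}^{\mathcal D}\frac{E\langle\mu,\mu'\rangle^i}{i!},$$

where $\mu'$ is an independent copy of $\mu$.

The resulting bound applies to (S17) with the fixed vectors $\pi_g$. Express a polynomial of the data through the signs $(x_0,y')$ and the Gaussian variables $y'(w-x_0\pi_g)$, and average over the signs. This preserves both means, and increases neither the degree in the Gaussian variables nor the null variance.

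Let $g_0=\lfloor(r/s)\wedge\sqrt{G'}\rfloor\ge1$. Put $\gamma_g=(2\mathcal Dm)^{-1/2}\mathbf 1_S$ on a uniform $g_0$-subset of $\{1,\dots,G'\}$, and $\gamma_g=0$ elsewhere. There are at most $r$ departures, and $m\|\theta\|^2=2\lambda^2s^2g_0/\mathcal D$, which gives the stated separation.

With $N'$ the overlap of the subsets of subpopulations, $\langle\mu,\mu'\rangle=NN'/(2\mathcal D)$. For $i\ge1$, (S15) gives

$$EN^i\le i!\,E(e^N-1)\le Cp^{-1/3}\,i!,\qquad EN'^i\le i!\,Ee^{N'}\le C\,i!.$$

The sum is therefore at most

$$Cp^{-1/3}\sum_{i=1}^{\mathcal D}\frac{i!}{(2\mathcal D)^i}\le Cp^{-1/3}.\qquad∎$$
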